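# Counting Linear Extensions from Relative Mixing Times: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the reduction from approximate counting of linear extensions to Markov chain sampling. Talvitie, Niinimäki, and Koivisto showed that $O(\epsilon^{-2}n^2\log^2 n)$ samples give relative error $\epsilon$ on $n$ elements, provided that the chains get every pairwise order probability right to within $\epsilon/(12n\log_2 n)$. Their proof first finds a sequence of likely events and then estimates the product of their probabilities. We show that no such sequence is needed. Answering the comparisons of a sorting algorithm at random, according to add-one sample frequencies, gives an exactly unbiased estimator of the count. Its analysis consists of a binomial identity, one induction, and Chebyshev's inequality. The proof also strengthens the theorem: accuracy $1/(8n\log_2 n)$ suffices, regardless of $\epsilon$.

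## 1 Introduction

Many counting problems that are hard to solve exactly can be solved approximately by sampling. The classical reduction writes the count as a product of ratios and estimates each ratio from samples [Jerrum *et al.*, 1986]. For this to work, the probabilities being estimated must be kept away from zero. The sampler must also be so accurate that its bias, compounded over all factors, stays within the error allowed for the count.

In this paper, we consider counting the linear extensions of a partial order. Brightwell and Winkler [1991] proved the problem #P-complete and gave a reduction of the above kind, in which each ratio is the probability that one element precedes another. Talvitie *et al.* [2017] observed that a Markov chain therefore needs to converge only on such pairwise events, and they measured this convergence by the *relative mixing time*. Their main theorem turns a bound on the relative mixing time into an approximation scheme that runs the chains $O(\epsilon^{-2}n^2\log^2 n)$ times. Recently, Wang [2026, Appendix B] also worked out the classical reduction for linear extensions, as an application of a new mixing time bound.

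The simplest earlier proof of the theorem that we know of is the original one, which has two phases. The first follows a sorting algorithm and takes a majority vote at each comparison. Hoeffding's inequality and a union bound show that, with good probability, all chosen outcomes have probability at least $1/4$. The second phase estimates these probabilities from new samples. The lower bound $1/4$ is then used twice, to control the compounded bias and to bound the variance of the product for Chebyshev's inequality. Finally, the two errors and the two failure probabilities are combined.

We give a proof with a single phase. At each comparison we choose the outcome *at random*, with probability equal to its add-one sample frequency, and divide the estimate by that same probability. The estimate is then unbiased, however poor the samples are. An unlikely outcome may be chosen, but so seldom that the second moment stays bounded. This removes the preliminary phase, Hoeffding's inequality, the union bound, and the analysis of compounded bias. Because there is no bias, the accuracy required of the chains no longer depends on $\epsilon$.

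The ingredients are known. Weighting a random path in a tree by its inverse probability is the estimator of Knuth [1975]. Beichl and Jensen [2019] apply it to linear extensions with heuristic branching probabilities. In model counting, Gomes *et al.* [2007] guide a similar estimator by samples, and Kroc *et al.* [2011] by estimated marginals, to obtain probabilistic lower bounds. The add-one rule is Laplace's, and the binomial identity we use is the standard way to bound its $\chi^2$ risk; see, e.g., Kamath *et al.* [2015]. Vatsa and Eiers [2026] likewise replace accurate intermediate estimates by two moment bounds, using a different estimator for context-free languages. Our contribution is the observation that Knuth's estimator with Laplace's rule tolerates an additive error in the sampled probabilities, and so proves the theorem with the full time bound.

## 2 Preliminaries

We follow the notation of Talvitie *et al.* [2017]. All partial orders are on $[n]=\{1,\ldots,n\}$ with $n\ge 2$, and $ab\in Q$ abbreviates $(a,b)\in Q$. An *extension* of $Q$ is a partial order that contains $Q$. The extensions that are total orders are the *linear extensions*; they form the nonempty set $\Omega(Q)$. If $a$ and $b$ are incomparable in $Q$, let $Q+ab$ be the transitive closure of $Q\cup\{ab\}$. This is an extension of $Q$, and $\Omega(Q)$ is the disjoint union of $\Omega(Q+ab)$ and $\Omega(Q+ba)$.

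**Definition 1** (Relative Mixing Time)**.** *Let $(X_t)_{t\ge 0}$ be a Markov chain on $\Omega(Q)$ with a fixed initial state and uniform stationary distribution, and let $L$ be uniform on $\Omega(Q)$. The* relative mixing time *of the chain for distance $d$ is the least $t'$ such that*
$$\big|\Pr[ab\in X_t]-\Pr[ab\in L]\big|\le d\qquad\text{for all } a,b\in[n] \text{ and } t\ge t'.$$

Talvitie *et al.* call this the mixing time in relation to the all-pairs event set $\mathcal A(Q)$.

A random variable is an $(\epsilon,\delta)$-*approximation* of $v>0$ if it lies in $[v/(1+\epsilon),\,(1+\epsilon)v]$ with probability at least $1-\delta$.

A *run* of a chain simulates $T\ge1$ transitions from the initial state, each in time at most $I\ge1$, and reads the order of one pair in the final state. As in the original analysis, a run is charged time $O(IT)$, and an arithmetic operation or the choice of a random index takes unit time.

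## 3 Counting by Random Sorting

We prove the theorem in the following form.

**Theorem 1.** *Let $P$ be a partial order on $[n]$ and let $0<\epsilon\le 1/2$. Assume that each extension $Q$ of $P$ comes with a Markov chain on $\Omega(Q)$ as in Definition 1, whose transitions take time at most $I$ and whose relative mixing time for distance $1/(8n\log_2 n)$ is at most a known number $T$. Then an $(\epsilon,1/4)$-approximation of $|\Omega(P)|$ can be computed in time $O(\epsilon^{-2}ITn^2\log^2 n)$.*

Theorem 1 of Talvitie *et al.* [2017] is the same statement with the smaller distance $\epsilon/(12n\log_2 n)$. Its hypothesis implies ours, so it is a special case. From their proof we keep the use of a sorting algorithm to select the pairs. The moment recursion is essentially Knuth's [1975], and we derive it in full.

*Proof.* Put $k=n\lceil\log_2 n\rceil$ and $d=1/(4k)$. Then $k\ge2$ and $d\ge 1/(8n\log_2 n)$.

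*The estimator.* Set $Q=P$ and $Z=1$, and simulate binary insertion sort on $[n]$, which makes at most $k$ comparisons. When it compares two elements $a$ and $b$ that are comparable in $Q$, answer according to $Q$. Otherwise do the following:

> Make $k$ new independent runs of the chain on $\Omega(Q)$. For each outcome $o\in\{ab,ba\}$, let $B_o$ be the number of runs whose final state contains $o$, and put
> $$q_o=\frac{B_o+1}{k+2}.$$
> Answer $o$ with probability $q_o$. Replace $Q$ by $Q+o$ and $Z$ by $Z/q_o$.

When the sorting ends, return $Z$. At all times, every linear extension of $Q$ agrees with all the answers given. Thus the answers are consistent, and at the end the sorted order is the only member of $\Omega(Q)$.

*One comparison.* Fix $Q$ and an incomparable pair $a,b$. Let $p_o=|\Omega(Q+o)|/|\Omega(Q)|$ and $m_o=\mathbb E[1/q_o]$. We show that
$$\sum_o p_o^2\,m_o\le 1+\frac2k. \tag{1}$$
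Fix $o$ and drop the subscript. The count $B$ is binomial with $k$ trials and some success probability $r$, and $p\le r+d$ by the mixing assumption. Since $\binom kj/(j+1)=\binom{k+1}{j+1}/(k+1)$,
$$rm=\frac{k+2}{k+1}\sum_{j=0}^{k}\binom{k+1}{j+1}r^{j+1}(1-r)^{k-j}\le\frac{k+2}{k+1}\le 1+\frac1k .$$
Also $m\le k+2\le 2k$. Using $p\le r+d$ twice, we get
$$pm\le rm+dm\le \frac32+\frac12=2,\qquad\quad p^2m\le p\cdot rm+d\cdot pm\le\Big(1+\frac1k\Big)p+\frac1{2k}.$$
Summing over the two outcomes gives (1), as $p_{ab}+p_{ba}=1$.

*The moments.* Condition on any state of the simulation, with current order $Q$ and at most $h$ comparisons left. Let $W$ be the product of the factors $1/q_o$ still to come. We claim that
$$\mathbb E[W]=|\Omega(Q)|,\qquad \mathbb E[W^2]\le\Big(1+\frac2k\Big)^h|\Omega(Q)|^2, \tag{2}$$
and use induction on $h$. If the sorting has ended, then $W=1=|\Omega(Q)|$. A comparison answered according to $Q$ changes neither $Q$ nor $W$. In the remaining case, given the counts, $W$ equals $W_o/q_o$ with probability $q_o$, where $W_o$ is the product that follows the answer $o$. Later comparisons use new runs, so the distribution of $W_o$ does not depend on the counts. Hence
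$$\mathbb E[W]=\sum_o\mathbb E[W_o]=\sum_o|\Omega(Q+o)|=|\Omega(Q)|$$
and
$$\mathbb E[W^2]=\sum_o m_o\,\mathbb E[W_o^2]\le\Big(1+\frac2k\Big)^{h-1}|\Omega(Q)|^2\sum_o p_o^2\,m_o .$$
Now (1) gives (2).

*Averaging.* Write $N=|\Omega(P)|$. Applying (2) at the start, with $h=k$, gives $\mathbb E[Z]=N$ and $\operatorname{Var}[Z]\le(e^2-1)N^2\le 7N^2$. Output the mean $\bar Z$ of $K=\lceil 63/\epsilon^2\rceil$ independent copies of $Z$. By Chebyshev's inequality,
$$\Pr\Big[\,|\bar Z-N|>\frac{2\epsilon}{3}N\Big]\le\frac{63}{4K\epsilon^2}\le\frac14 .$$
Since $1-2\epsilon/3\ge 1/(1+\epsilon)$ for $\epsilon\le1/2$, the output is an $(\epsilon,1/4)$-approximation of $N$. The algorithm makes at most $Kk^2$ runs, which take time $O(\epsilon^{-2}ITn^2\log^2 n)$. □

In Theorem 1, the bound $T$ need not grow as $\epsilon$ decreases. For example, Talvitie *et al.* obtain the running time $O(\epsilon^{-2}n^5\log^3 n\log(n/\epsilon))$ from the Karzanov–Khachiyan chain. With the same mixing time bound, Theorem 1 replaces the factor $\log(n/\epsilon)$ by $\log n$.

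### 3.1 Maintaining the Partial Order

Like the original proof, the proof above counts the time spent in the runs. For completeness, we check that the other work takes only $O(nk)=O(k^2)$ time per copy of $Z$, even if $Q$ is kept as an explicit $n\times n$ Boolean matrix. Copying $P$, finding one linear extension of $P$, and moving elements in the sorted list take time $O(n^2)$. It remains to consider the updates of $Q$.

Let the sorting algorithm insert the elements in the order of that linear extension. While an element $a$ is being inserted, the set $C$ of earlier elements is totally ordered by $Q$. No later element is below a member of $C\cup\{a\}$, because this holds in $P$ and all answers so far involve only members of $C\cup\{a\}$.

Suppose we add the pair $uv$. One of $u$ and $v$ is $a$, so $a$ is either equal to $u$ or incomparable with it. All elements strictly below $u$ therefore lie in $C$. Thus $D=\{x: xu\in Q\}$ is totally ordered, and a scan of $C$ lists it in order in time $O(n)$.

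We must set the entries $xy$ with $x\in D$ and $vy\in Q$. For each such $y$, go down $D$ from $u$, setting the entries $xy$, and stop at the first entry that is already set. By transitivity, the remaining ones are set as well. The update takes time $O(n)$ plus constant time per new entry. There are at most $k$ updates and at most $n^2$ new entries in all, so the total time is $O(nk)$.

## 4 Concluding Remarks

We gave a one-phase proof that a small relative mixing time suffices for approximate counting of linear extensions. The probabilistic argument uses only that the objects being counted are the leaves of a binary decision tree of depth at most $k$. For any such tree, if the branch at each node can be sampled in proportion to its number of leaves, up to additive error $1/(4k)$, then $k^2$ samples give an unbiased estimate with relative variance at most $7$.

The mixing assumption enters only through inequality (1). If the chains are stopped too early, the estimate remains unbiased, so by Markov's inequality $\bar Z/c$ is still a lower bound on $|\Omega(P)|$ with probability at least $1-1/c$, for any $c>1$. This is the type of guarantee used by Gomes *et al.* [2007], and it could be useful for chains whose fast mixing has been observed but not proved. We have not optimized the constants or evaluated the estimator empirically.
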